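# A SHORT PROOF OF A CONVERGENCE THEOREM FOR MULTI-VALUED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence and convergence theorem of Kazmi, Bhat and Khan for multi-valued quasi-variational inequalities. The setting is theirs: a Banach space with modulus of smoothness of power type 2, Lipschitz and strongly accretive data, and sunny nonexpansive retractions that depend on the point in a Lipschitz manner. Their step-size condition tacitly requires a certain constant to be nonnegative. We make this requirement explicit and show by an example that the statement is false without it. The proof rests on one inequality, derived directly from the definition of the modulus of smoothness, and gives an explicit linear rate.

*Mathematics Subject Classification.* 47H04, 49J40.

## 1. Introduction

A standard way to solve a quasi-variational inequality is to alternate a forward step with a retraction onto the moving constraint set. Noor, Moudafi and Xu [9] proposed such a scheme for multi-valued problems in uniformly smooth Banach spaces.

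Kazmi, Bhat and Khan [7] observed that the step-size condition of [9] can never be met. They replaced it by a convergence theorem [7, Theorem 3.2] for Lipschitz, strongly accretive data in spaces with $\rho_E(\tau)\le c\tau^2$. The retraction method is applied to a related problem in [6].

The proof in [7] imports three results: Alber's estimate for the duality mapping [1], the subdifferential inequality for the squared norm, and the variational characterization of sunny nonexpansive retractions [3,5]. It then derives a sequence of contraction factors and passes to their limit. Xu's inequality [11] is the usual shortcut in such arguments, but quoting it with an unspecified constant does not give this theorem, whose hypothesis involves the specific constant $64c$. We know of no later simplification.

Here, as in [7], we compare successive iterates and take a limit, but we use none of those results. One elementary inequality (Lemma 2.1) shows that the algorithm is well defined, that it converges, and that its limit is a solution. The convergence argument consists of two estimates, (9) and (10), and has the fixed ratio $\sqrt{2k+1}/(k+1)$, where $k$ is an accretivity constant. The only outside tool is Banach's contraction principle. It is needed only to show that the implicit step of the algorithm can be solved, a point not addressed in [7].

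One correction is unavoidable. The argument of [7] needs its constant $t=\sqrt{2k+1}-\nu$ to be positive, although the printed statement does not say so, and for negative $t$ that statement can fail (Remark 3.1). We prove the theorem for all $t\ge0$, with no other change in the hypotheses.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real uniformly smooth Banach space whose modulus of smoothness satisfies, for some $c>0$,

$$\rho_E(\tau):=\sup\Big\{\frac{\|x+y\|+\|x-y\|}{2}-1:\ \|x\|=1,\ \|y\|=\tau\Big\}\le c\tau^2\qquad(\tau>0).\tag{1}$$

The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$; in particular $J(-x)=-Jx$. We write $CB(E)$ for the nonempty closed bounded subsets of $E$, and $H$ for the Hausdorff metric.

Let $T,A,S:E\to CB(E)$, $g:E\to E$ and $N:E^3\to E$ be given, and let $K(x)\subseteq E$ be nonempty, closed and convex for each $x\in E$. The problem of [7] asks for $x\in E$, $u\in T(x)$, $v\in A(x)$ and $w\in S(x)$ with

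$$g(x)\in K(x),\qquad \langle N(u,v,w),J(y-g(x))\rangle\ge0\quad\text{for all }y\in K(x).\tag{2}$$

**Definition 2.1.** All constants below are positive, and the inequalities are required for all arguments.

(a) $f:E\to E$ is *$k$-strongly accretive* if $\langle f(x)-f(y),J(x-y)\rangle\ge k\|x-y\|^2$.

(b) $G:E\to CB(E)$ is *$\mu$-$H$-Lipschitz* if $H(G(x),G(y))\le\mu\|x-y\|$.

(c) $N$ is *$(\beta,\gamma,\xi)$-Lipschitz* if
$$\|N(u,v,w)-N(u',v',w')\|\le\beta\|u-u'\|+\gamma\|v-v'\|+\xi\|w-w'\|.$$

(d) $N$ is *$\alpha$-strongly $g$-accretive* with respect to $T,A,S$ if
$$\langle N(u,v,w)-N(u',v',w'),J(g(x)-g(y))\rangle\ge\alpha\|x-y\|^2$$
whenever $(u,v,w)\in T(x)\times A(x)\times S(x)$ and $(u',v',w')\in T(y)\times A(y)\times S(y)$.

**Definition 2.2.** A mapping $P:E\to C\subseteq E$ is a *retraction onto $C$* if it fixes each point of $C$. It is *nonexpansive* if it is $1$-Lipschitz, and *sunny* if $P(Pz+s(z-Pz))=Pz$ for all $z\in E$ and $s\ge0$.

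These are the standard definitions. In [7] the formula for $\rho_E$ is misprinted, and the identity defining sunny retractions is required for all real $s$, which is more than we use.

**Remark 2.1** (Nadler [8]). Let $G:E\to CB(E)$, $x,y\in E$, $u\in G(x)$ and $e>0$. There is $u'\in G(y)$ with $\|u'-u\|\le H(G(x),G(y))+e\|x-y\|$, and there is $u'\in G(y)$ with $\|u'-u\|\le(1+e)H(G(x),G(y))$. Indeed, if $G(x)=G(y)$, take $u'=u$. Otherwise both bounds strictly exceed $H(G(x),G(y))\ge d(u,G(y))$.

**Lemma 2.1.** *For all $a,b\in E$,*

$$\|a-b\|^2\le\|a\|^2-2\langle b,Ja\rangle+8c\|b\|^2.\tag{3}$$

*Proof.* Taking $x=a/\|a\|$ and $y=b/\|a\|$ in (1) gives

$$2\|a\|\,\|a+b\|+2\|a\|\,\|a-b\|\le4\|a\|^2+4c\|b\|^2,\tag{4}$$

which is trivial if $a$ or $b$ is zero. The first term on the left is at least $2\langle a+b,Ja\rangle=2\|a\|^2+2\langle b,Ja\rangle$. The second is at least $\|a\|^2+\|a-b\|^2-\|b\|^2$, because $(\|a\|-\|a-b\|)^2\le\|b\|^2$. This proves (3) with $4c+1$ in place of $8c$. Finally, (4) with $b=2a\ne0$ gives $1\le4c$. □

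With an unspecified constant, (3) is Xu's inequality [11]. Combining the modulus of smoothness with a norming functional is a standard device in greedy approximation [10, Lemma 6.1]. For the passage from the modulus to inequalities for squared norms, see also [2].

As in [7], the following assumption is in force from now on.

**Assumption 2.1.** For each $x\in E$ there is a sunny nonexpansive retraction $P_{K(x)}$ of $E$ onto $K(x)$, and there is $\nu>0$ such that $\|P_{K(x)}z-P_{K(y)}z\|\le\nu\|x-y\|$ for all $x,y,z\in E$.

The triangle inequality then gives

$$\|P_{K(x)}z-P_{K(y)}z'\|\le\|z-z'\|+\nu\|x-y\|.\tag{5}$$

## 3. Main results

We consider the two algorithms of [7].

**Algorithm 3.1.** Fix $\rho>0$ and $\epsilon\in(0,1)$. Start from $x_0\in E$, $u_0\in T(x_0)$, $v_0\in A(x_0)$, $w_0\in S(x_0)$. For $n\ge0$, choose $x_{n+1}$ with

$$g(x_{n+1})=P_{K(x_n)}\big[g(x_n)-\rho N(u_n,v_n,w_n)\big].\tag{6}$$

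Then choose $u_{n+1}\in T(x_{n+1})$ with

$$\|u_{n+1}-u_n\|\le H(T(x_{n+1}),T(x_n))+\epsilon^{n+1}\|x_{n+1}-x_n\|,$$

and choose $v_{n+1}\in A(x_{n+1})$ and $w_{n+1}\in S(x_{n+1})$ by the same rule for $A$ and $S$.

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but select by the rule

$$\|u_{n+1}-u_n\|\le\Big(1+\frac1{n+1}\Big)H(T(x_{n+1}),T(x_n))$$

and its analogues for $A$ and $S$.

The hypotheses of [7] are the following.

**(H1)** $T$, $A$, $S$ are $H$-Lipschitz with constants $\mu$, $\eta$, $\sigma$. The mapping $N$ is $(\beta,\gamma,\xi)$-Lipschitz and $\alpha$-strongly $g$-accretive with respect to $T,A,S$, and $g$ is $\delta$-Lipschitz. Put $\lambda=\beta\mu+\gamma\eta+\xi\sigma$.

**(H2)** $g-I$ is $k$-strongly accretive.

**(H3)** With $t=\sqrt{2k+1}-\nu$, the step size $\rho>0$ satisfies
$$\Big|\rho-\frac{\alpha}{64c\lambda^2}\Big|<\frac{\sqrt{\alpha^2-(\delta^2-t^2)64c\lambda^2}}{64c\lambda^2},\qquad \alpha^2>(\delta^2-t^2)64c\lambda^2.$$

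Squaring shows that (H3) is equivalent to

$$\delta^2-2\rho\alpha+64c\rho^2\lambda^2<t^2.\tag{7}$$

As printed, [7, Theorem 3.2] asserts that under (1), Assumption 2.1 and (H1)–(H3), problem (2) has a solution to which Algorithm 3.1 converges strongly.

**Remark 3.1.** The proof in [7] infers from (7) that $(\delta^2-2\rho\alpha+64c\rho^2\lambda^2)^{1/2}<t$. This presupposes $t>0$, and the sign restriction cannot simply be dropped. Take $E=\mathbb R$, where $\rho_E(\tau)=\max\{0,\tau-1\}\le\tau^2/4$, and put

$$T(x)=A(x)=S(x)=\{x\},\quad N(u,v,w)=\frac{u+v+w}{3},\quad g(x)=2x,\quad K(x)=\{4|x|+1\}.$$

Then (1), Assumption 2.1, (H1) and (H2) hold with $c=1/4$, $\lambda=k=1$, $\alpha=\delta=2$ and $\nu=4$. Since $t=\sqrt3-4<-2$, (7) holds for $\rho=1/8$. Yet no $x$ satisfies $g(x)\in K(x)$, so (2) has no solution.

We now prove the theorem with its tacit hypothesis made explicit.

**Theorem 3.1.** *Suppose that (1), Assumption 2.1 and (H1)–(H3) hold, with $t\ge0$. Then Algorithms 3.1 and 3.2 can be run from any starting data, and all sequences $(x_n,u_n,v_n,w_n)$ that they generate converge strongly to a solution $(x,u,v,w)$ of (2). Moreover,*

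$$\|x_n-x\|=O(q^n),\qquad q=\frac{\sqrt{2k+1}}{k+1}<1.$$

*Proof.* By (H2), $g$ is $(k+1)$-strongly accretive. Hence $\|g(x)-g(y)\|\ge(k+1)\|x-y\|$ for all $x,y$.

*Step 1: the algorithms can be run.* Given $z\in E$, put $h=1/(8c\delta^2)$ and $\Phi(x)=x-h(g(x)-z)$. By (3),

$$\|\Phi(x)-\Phi(y)\|^2\le(1-2h+8ch^2\delta^2)\|x-y\|^2=(1-h)\|x-y\|^2.$$

So $\Phi$ has a fixed point, which solves $g(x)=z$. Thus (6) is always solvable, and Remark 2.1 supplies the selections.

*Step 2: convergence.* Put

$$r_n=\|x_{n+1}-x_n\|,\qquad a_n=g(x_{n+1})-g(x_n),\qquad b_n=\rho\big[N(u_{n+1},v_{n+1},w_{n+1})-N(u_n,v_n,w_n)\big].$$

For either algorithm and all large $n$,

$$\|u_{n+1}-u_n\|\le2\mu r_n,\qquad\|v_{n+1}-v_n\|\le2\eta r_n,\qquad\|w_{n+1}-w_n\|\le2\sigma r_n,\tag{8}$$

and so $\|b_n\|\le2\rho\lambda r_n$. Also $\|a_n\|\le\delta r_n$ and $\langle b_n,Ja_n\rangle\ge\rho\alpha r_n^2$ by (H1). For these $n$, (3) and (7) give

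$$\|a_n-b_n\|^2\le(\delta^2-2\rho\alpha+32c\rho^2\lambda^2)\,r_n^2\le t^2r_n^2.\tag{9}$$

By (6), (5) and $t\ge0$, it follows that

$$(k+1)\,r_{n+1}\le\|a_{n+1}\|\le\|a_n-b_n\|+\nu r_n\le(t+\nu)\,r_n=\sqrt{2k+1}\;r_n.\tag{10}$$

Thus $r_n=O(q^n)$. Hence $x_n$ converges to some $x$ at the stated rate, and by (8) the sequences $u_n,v_n,w_n$ converge to some $u,v,w$.

*Step 3: the limit solves (2).* We have $d(u,T(x))\le\|u-u_n\|+\mu\|x_n-x\|\to0$, so $u\in T(x)$. Likewise $v\in A(x)$ and $w\in S(x)$.

Write $p=g(x)$, $f=N(u,v,w)$ and $P=P_{K(x)}$. By (5) and the continuity of $g$ and $N$, letting $n\to\infty$ in (6) gives $p=P(p-\rho f)$. Hence $p\in K(x)$ and, since $P$ is sunny, $P(p-sf)=p$ for every $s>0$. For $y\in K(x)$, nonexpansiveness and (3) now give

$$\|p-y\|^2=\|P(p-sf)-Py\|^2\le\|p-y-sf\|^2\le\|p-y\|^2+2s\langle f,J(y-p)\rangle+8cs^2\|f\|^2.$$

Cancel $\|p-y\|^2$, divide by $2s$ and let $s\downarrow0$. This gives $\langle f,J(y-p)\rangle\ge0$, which is (2). □

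**Remark 3.2.**

(a) Step 1 is Zarantonello's contraction argument [12]. The end of Step 3 is the classical argument for one half of the characterization of sunny nonexpansive retractions [3,5].

(b) The proof also allows $\xi=0$. It therefore covers the two-variable case [7, Corollary 3.1], as well as the Hilbert space case [7, Corollary 3.2], in both instances with $t\ge0$.

The same estimates show that strong accretivity of $g-I$ is not essential for convergence. The following consequence of the proof admits, for example, $g=I$, which (H2) excludes. It uses a telescoping sum of the kind found in Caristi's theorem [4].

**Corollary 3.1.** *Suppose that (1), Assumption 2.1 and (H1) hold, that $g$ is surjective, and that $\rho>0$ and*

$$\nu<\delta,\qquad\delta^2-2\rho\alpha+32c\rho^2\lambda^2<(\delta-\nu)^2.$$

*Then Algorithms 3.1 and 3.2 can be run from any starting data, and all sequences that they generate converge strongly to a solution of (2).*

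*Proof.* Surjectivity and Remark 2.1 replace Step 1. Choose $t\in(0,\delta-\nu)$ with $\delta^2-2\rho\alpha+32c\rho^2\lambda^2\le t^2$. For large $n$, (8) and (9) hold with this $t$, so

$$\|a_n\|+\|a_n-b_n\|\le(\delta+t)r_n.$$

On the other hand, (3) gives

$$\|a_n\|^2-\|a_n-b_n\|^2\ge(2\rho\alpha-32c\rho^2\lambda^2)r_n^2\ge(\delta^2-t^2)r_n^2.$$

Hence $\|a_n\|-\|a_n-b_n\|\ge(\delta-t)r_n$; this is trivial if $r_n=0$, since then $a_n=b_n=0$. As $\|a_{n+1}\|\le\|a_n-b_n\|+\nu r_n$, we obtain

$$(\delta-t-\nu)\,r_n\le\|a_n\|-\|a_{n+1}\|.$$

Summing shows that $\sum r_n<\infty$. By (8) all four sequences converge, and Step 3 applies unchanged. □
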